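# A Short Proof of the Local Error Bound for the SQP Merit Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a smooth convex program whose nonempty solution set satisfies the Burke–Ferris weak sharpness condition, the optimal value of the SQP subproblem is known to give a local error bound at feasible points. We prove this bound by evaluating the objective of the subproblem at one point of the segment that joins the feasible point to its nearest solution. The proof uses neither the solution of the subproblem, nor multipliers, nor the Burke–Ferris theorem. The positive definite matrices need only be bounded above, and the constants are improved.

**Mathematics Subject Classification:** 90C30, 90C25, 90C55

**Keywords:** SQP subproblem; Merit function; Weak sharp minima; Error bound

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and let $c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ be continuously differentiable and convex. The problem under study is

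$$(CP)\qquad \min\{f(x): x\in S\},\qquad S=\{x\in\mathbb R^n\mid c_i(x)\le 0,\ i=1,\dots,m\}.$$

Given $x\in S$ and a symmetric positive definite matrix $B(x)$, the merit function of sequential quadratic programming (SQP) is the optimal value

$$\varphi(x,B(x))=\max_{y\in S(x)}\Big\{\langle\nabla f(x),x-y\rangle-\tfrac12\langle B(x)(y-x),y-x\rangle\Big\},\tag{1.1}$$

where

$$S(x)=\{y\in\mathbb R^n\mid c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i=1,\dots,m\}.$$

Since the $c_i$ are convex, $S$ is closed and convex and $S\subseteq S(x)$. The choice $y=x$ shows that $\varphi\ge0$. Our standing assumption on the matrices is

**(A)** there is a number $\lambda_{\max}>0$ such that $\|B(x)\|\le\lambda_{\max}$ for all $x\in S$.

Suppose that $f$ is convex on $S$, that the solution set $S^*$ is nonempty, and that the condition (WS) recalled in Section 2 holds. The main result of [1], Theorem 4.1 there, gives constants $\alpha,\gamma>0$ and, for each $\rho>0$, a constant $\gamma_1>0$ such that

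$$\alpha\operatorname{dist}(x,S^*)\le\gamma_1\,\varphi(x,B(x))^{1/2}+\gamma\,\varphi(x,B(x))\tag{1.2}$$

for all $x\in S$ with $\operatorname{dist}(x,S^*)\le\rho$.

The proof in [1], the only one known to us, works with the maximizer $y^*$ in (1.1). It starts from the Kuhn–Tucker conditions of the subproblem and derives both a variational inequality for $y^*$ and an estimate of $\|y^*-x\|$. The estimate needs a uniform lower bound $\lambda_{\min}>0$ for the eigenvalues of $B(x)$. These results are then combined with the characterization of weak sharp minima by Burke and Ferris [2].

However, (1.2) asks only for a lower bound on a maximum, and any feasible $y$ provides one. We take $y$ on the segment from $x$ to its nearest solution. This removes every step involving $y^*$, together with the constant $\lambda_{\min}$. One chain of inequalities replaces the appeal to [2]. The assumption in [1] that local solutions are Kuhn–Tucker points is not needed.

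Both ingredients have precedents. Estimating a quadratic model on the segment to a minimizer, with two cases for the step, is familiar from the complexity analysis of gradient methods; see Nesterov [3]. Applying (WS) to the difference between a point and its projection is standard in the theory of weak sharp solutions; see [2] and Marcotte and Zhu [4]. In particular, Al-Homidan, Ansari and Nguyen [5, Theorem 3.2(a)] give the inequality between the two ends of (4.3) below for monotone variational inequalities. Sultana and Valecha [6] obtain a related bound for a regularized gap function of Nash games, assuming that the regularized Nikaido–Isoda function is convex in its first argument. What is added here is the observation that the two ingredients suffice for (1.2), and for a stronger inequality valid on all of $S$.

Section 2 fixes the notation. Section 3 gives a lower estimate of the merit function, and Section 4 proves the error bound. Section 5 applies it to feasible sequences.

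## 2 Definitions and Symbols

We use the Euclidean norm and the matrix norm it induces. The polar cone of $A\subseteq\mathbb R^n$ is

$$A^0=\{w\mid\langle w,v\rangle\le0\ \text{for all } v\in A\}.$$

For a nonempty closed convex set $A$, the point of $A$ nearest to $x$ is denoted by $P(x|A)$, and $\operatorname{dist}(x,A)=\|x-P(x|A)\|$. The tangent and normal cones at $p\in A$ are

$$T_A(p)=\operatorname{cl}\{s(z-p)\mid s\ge0,\ z\in A\},\qquad N_A(p)=(A-p)^0.$$

Let $f$ be convex on $S$, and let the set $S^*$ of optimal solutions of $(CP)$ be nonempty. Then $S^*$ is closed and convex. Put

$$U(S^*,\rho)=\{x\in S\mid \operatorname{dist}(x,S^*)\le\rho\},\qquad K=\bigcap_{p\in S^*}\big[T_S(p)\cap N_{S^*}(p)\big]^0 .$$

The weak sharpness condition is

$$(WS)\qquad -\nabla f(x^*)\in\operatorname{int}K\quad\text{for every }x^*\in S^*.$$

We need three textbook facts, each obtained by differentiating along a segment. For $x,z\in S$ and $x^*\in S^*$,

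$$\langle\nabla f(x),z-x\rangle\le f(z)-f(x),\tag{2.1}$$

$$\langle\nabla f(x^*),z-x^*\rangle\ge0,\tag{2.2}$$

$$x-P(x|S^*)\in N_{S^*}\big(P(x|S^*)\big).\tag{2.3}$$

## 3 A Property of the Merit Function

**Lemma 3.1.** *Assume (A). Let $x,p\in S$, $d=\|x-p\|$ and $\alpha>0$. If $\langle\nabla f(x),x-p\rangle\ge\alpha d$, then*

$$2\varphi(x,B(x))\ge\min\{\alpha d,\ \alpha^2/\lambda_{\max}\}.$$

**Proof.** For $t\in[0,1]$, the point $y=x+t(p-x)$ lies in $S\subseteq S(x)$. Substituting it in (1.1) gives

$$\varphi(x,B(x))\ge\alpha td-\tfrac12\lambda_{\max}t^2d^2 .$$

If $\lambda_{\max}d\le\alpha$, take $t=1$; the right side is then at least $\alpha d/2$. Otherwise take $t=\alpha/(\lambda_{\max}d)$; the right side then equals $\alpha^2/(2\lambda_{\max})$. ∎

## 4 Error Bound

Inequality (4.2) below is the main theorem of [1], with $\gamma_1=\rho\sqrt{2\lambda_{\max}}$ and $\gamma=2$.

**Theorem 4.1.** *Suppose that $f$ is convex on $S$, that $S^*\neq\emptyset$, and that (A) and (WS) hold. Then there is $\alpha>0$, depending only on $f$ and $S$, such that*

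$$2\varphi(x,B(x))\ge\min\{\alpha\operatorname{dist}(x,S^*),\ \alpha^2/\lambda_{\max}\}\qquad\text{for all }x\in S.\tag{4.1}$$

*Consequently, for every $\rho>0$ and every $x\in U(S^*,\rho)$,*

$$\alpha\operatorname{dist}(x,S^*)\le\rho\sqrt{2\lambda_{\max}}\;\varphi(x,B(x))^{1/2}+2\,\varphi(x,B(x)).\tag{4.2}$$

**Proof.** Fix one $x^*\in S^*$. By (WS), $K$ contains a closed ball of some radius $\alpha>0$ centered at $-\nabla f(x^*)$.

Let $x\in S$, $p=P(x|S^*)$ and $d=\|x-p\|$. Both claims are trivial if $d=0$, so let $d>0$. By the definition of $T_S(p)$ and by (2.3), we have $x-p\in T_S(p)\cap N_{S^*}(p)$. The vector $-\nabla f(x^*)+\alpha(x-p)/d$ belongs to $K$, so its inner product with $x-p$ is nonpositive. This is the first inequality in the chain

$$\begin{aligned}
\alpha d&\le\langle\nabla f(x^*),x-p\rangle\\
&\le\langle\nabla f(x^*),x-x^*\rangle&&\text{by (2.2) with }z=p\\
&\le f(x)-f(x^*)=f(x)-f(p)&&\text{by (2.1) and }p\in S^*\\
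&\le\langle\nabla f(x),x-p\rangle&&\text{by (2.1).}
\end{aligned}\tag{4.3}$$

Lemma 3.1 now gives (4.1).

Write $\varphi=\varphi(x,B(x))$. By (4.1), either $\alpha d\le2\varphi$ or $\alpha\le\sqrt{2\lambda_{\max}\varphi}$. When $d\le\rho$, the second alternative gives $\alpha d\le\rho\sqrt{2\lambda_{\max}\varphi}$. So (4.2) holds in both cases. ∎

**Remark 4.1.** In [1], $\alpha$ is a constant for which $f(x)-f(x^*)\ge\alpha\operatorname{dist}(x,S^*)$ on $S$. Theorem 4.1 holds with every such $\alpha$, by the last inequality of (4.3) and Lemma 3.1. The other constants in [1] are $\gamma_1=\rho\lambda_{\max}\sqrt{2/\lambda_{\min}}$ and $\gamma=3\lambda_{\max}/\lambda_{\min}+2$. As $\lambda_{\min}\le\lambda_{\max}$, our $\gamma_1$ is no larger, and our $\gamma$ is smaller.

The square root can be removed if the coefficient of $\varphi$ is allowed to depend on $\rho$.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, for every $\rho>0$ and $x\in U(S^*,\rho)$,*

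$$\alpha\operatorname{dist}(x,S^*)\le2\max\{1,\ \rho\lambda_{\max}/\alpha\}\,\varphi(x,B(x)).\tag{4.4}$$

**Proof.** In the notation above, either $\alpha d\le2\varphi$ or $\alpha\le2\lambda_{\max}\varphi/\alpha$. In the second case, multiply by $d$ and use $d\le\rho$. ∎

**Remark 4.2.** Take $n=m=1$, $f(x)=\alpha x$, $c_1(x)=-x$ and $B(x)=\lambda_{\max}$. Then $S^*=\{0\}$ and $K=(-\infty,0]$, so (WS) holds with radius $\alpha$. For $x\ge\alpha/\lambda_{\max}$, we have $\varphi(x,B(x))=\alpha^2/(2\lambda_{\max})$. Thus (4.1) and (4.4) are equalities at $x=\rho\ge\alpha/\lambda_{\max}$. Since $\varphi$ stays bounded as $x\to\infty$, the constant $\gamma_1$ in (1.2) cannot be chosen independently of $\rho$.

## 5 Convergence

We finish by recovering Theorem 5.1 of [1] with a linear estimate. Because (4.1) holds on all of $S$, there is no need to check first that the sequence stays in some $U(S^*,\rho)$.

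**Theorem 5.1.** *Suppose that $f$ is convex on $S$, that $S^*\ne\emptyset$, and that (WS) holds, and let $\alpha$ be as in Theorem 4.1. Let $x_k\in S$, and let $B_k$ be symmetric positive definite matrices with $\|B_k\|\le\lambda_{\max}$. If $\varphi(x_k,B_k)\to0$, then*

$$\operatorname{dist}(x_k,S^*)\le\frac2\alpha\,\varphi(x_k,B_k)\quad\text{for all sufficiently large }k.$$

*In particular, $\operatorname{dist}(x_k,S^*)\to0$.*

**Proof.** As $\alpha$ does not depend on the matrices, (4.1) applies to each pair $(x_k,B_k)$. For large $k$ we have $2\varphi(x_k,B_k)<\alpha^2/\lambda_{\max}$, so the minimum in (4.1) must be its first term. ∎
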